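# Preprocessing Under Uncertainty: A Short Proof for Linear Matroid Intersection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fafianie, Hols, Kratsch, and Quyen (MFCS 2016) showed that an instance of LINEAR MATROID INTERSECTION with $k$ elements of uncertain presence can be reduced, in randomized polynomial time, to an integer and a $2k\times 2k$ matrix. With probability at least $1-2^{-p}$, the integer and the ranks of submatrices give the optimum values of all $2^k$ instantiations. The two matroids are assumed to be given by matrices with $r$ rows over a common field with at least $2^{p+k}(r+k)$ elements.

We give a short, self-contained proof of this theorem with the same matrix size, field size, error probability, and formula for the optimum. After a change of basis, the uncertain elements affect only $k$ rows of the matrix whose rank is the optimum. It then suffices to evaluate these rows on $k$ random vectors from the kernel of the other rows.

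**Keywords and phrases** preprocessing, uncertainty, matroid intersection, matrix rank

## 1 Introduction

Preprocessing under uncertainty, also called dynamic sketching, goes back to Assadi et al. [1] and to Fafianie, Kratsch, and Quyen [5]. We hold an instance of a tractable problem in which $k$ bits are still open. Can we shrink it, in polynomial time, to a summary of size polynomial in $k$ that determines the optimum however these bits turn out? A table of all $2^k$ answers is too large, so the summary has to use the structure of the problem.

In LINEAR MATROID INTERSECTION we are given two $r\times m$ matrices with columns $a_e$ and $b_e$. We ask for the largest size of a set of indices whose columns are independent in both matrices. Suppose that $k$ of the indices may be missing from the final instance.

An easy case illustrates the task. For random scalars $t_e$ from a large field, the optimum is likely to equal the rank of $Y=\sum_e t_ea_eb_e^T$, summed over the indices that are present. Any summand can be traded for one additional row and column, because

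$$\operatorname{rank}\begin{pmatrix}1&b^T\\-u&X\end{pmatrix}=1+\operatorname{rank}(X+ub^T).$$

Doing this for all uncertain summands gives a *bordered* matrix of order $r+k$, in which removing an element means deleting its row and column. If $r=k$, this is already a summary of order $2k$. The question is how to get rid of $r$ in general.

Fafianie, Hols, Kratsch, and Quyen [4, Theorem 6] reach order $2k$ for every $r$, by a randomized algorithm over sufficiently large fields. They start from a bordered matrix of Harvey [7] and transform it in five steps: a block elimination, a random substitution, a diagonalization by row and column operations, a second block elimination, and a selection of independent rows and columns. This follows the schemes of Wahlström [14] and Assadi et al. [1] for the Tutte matrix. Here, however, the operations involve rows and columns that may later be deleted, so one must show that they commute with every deletion. The proceedings paper [4] identifies this as the crucial point and defers it to a full version.

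**Our work.** We prove the theorem of [4], with the same parameters, by shrinking first and bordering last (Section 3). The $k$ uncertain vectors $a_e$ span at most $k$ dimensions, so in a suitable basis only $k$ rows of $Y$ are uncertain. We record the rank of the other rows and restrict $Y$ to their kernel. The restriction has rank at most $k$, and $k$ random kernel vectors are likely to reveal this rank. This puts us in the easy case above.

Thus the algorithm computes one echelon form, one kernel, and some matrix products. It never transforms a bordered matrix, so there is no commutation statement to prove. The price is a second random choice, which is analyzed by the same lemma as the first and fits within the field size assumed in [4]. The only outside results we use are the Cauchy–Binet formula and the Schwartz–Zippel lemma. As a minor benefit, our output has entries in the field, whereas that of [4] retains $k$ indeterminates.

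**Further related work.** The individual tools are classical, and our contribution is the way they are combined. The description of the optimum as the rank of $Y$ goes back to Tomizawa and Iri [13] (see also Lovász [9]), and the random evaluation of such matrices to Lovász [8]. Restricting to a kernel is the usual way to contract in a linear matroid [11]. Multiplying by a random matrix is the usual way to truncate one; see Marx [10] and, for rank computation, Cheung et al. [2]. The bordering identity is the rank formula for Schur complements [6].

Recently, Choudhary, Kumar, and Saggi [3, Lemma 1.1] gave a data structure that reports $\det Y$ after changes within a prescribed set of elements, using space quadratic in the size of that set. It rests on inverting $Y$, with a random low-rank correction when $Y$ is singular. Our argument concerns the rank and needs neither the inverse nor the correction.

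## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and let $\mathbb N$ include $0$. For a matrix $W$, the submatrix with rows $P$ and columns $J$ is $W[P,J]$, and a dot stands for all rows. The identity matrix of order $k$ is $I_k$. Matrices without rows or without columns are allowed and have rank $0$.

A matrix with columns indexed by $E$ *represents* the matroid on $E$ whose independent sets index linearly independent columns. Elementary row operations and appending zero rows do not change this matroid.

Our algorithm uses arithmetic in a field $\mathbb F$ and uniform samples from a finite set $\Omega\subseteq\mathbb F$, and we count these operations. It only performs Gaussian elimination and matrix multiplication, so over finite fields and over $\mathbb Q$ its bit complexity is also polynomial in the input length and $\log|\Omega|$.

The Schwartz–Zippel lemma [12, 15] says that a nonzero polynomial over $\mathbb F$ of total degree at most $\rho$ vanishes with probability at most $\rho/|\Omega|$ when its variables are drawn independently and uniformly from $\Omega$. We use it in the following standard form. The rank of a matrix of polynomials is taken over the field of rational functions.

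▶ **Lemma 1.** *Let $W$ be a matrix of rank $\rho$ whose entries are polynomials over $\mathbb F$ of degree at most one. Substituting elements of $\mathbb F$ for the variables never increases the rank. If these elements are drawn independently and uniformly from $\Omega$, then the rank decreases with probability at most $\rho/|\Omega|$.*

**Proof.** All minors of order greater than $\rho$ are zero polynomials. Some minor of order $\rho$ is a nonzero polynomial of degree at most $\rho$, and we apply the Schwartz–Zippel lemma to it. ◀

## 3 Linear matroid intersection

Let $A$ and $B$ be matrices over $\mathbb F$ that represent matroids $M_1$ and $M_2$ on $E=[m]$, and denote their columns by $a_e$ and $b_e$. We number the elements so that the uncertain ones form the set $F=[k]$. For $F'\subseteq F$, let $\lambda(F')$ be the largest size of a subset of $E\setminus F'$ that is independent in both matroids.

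We begin with the known algebraic description of $\lambda(F')$ and include its proof for completeness. It does not require $A$ and $B$ to have equally many rows.

▶ **Lemma 2** (Tomizawa and Iri [13], Lovász [9]). *For distinct indeterminates $x_e$, the matrix $\sum_{e\in E\setminus F'}x_ea_eb_e^T$ has rank $\lambda(F')$.*

**Proof.** With $J=E\setminus F'$, the matrix equals $A[\cdot,J]\operatorname{diag}(x_e:e\in J)\,B[\cdot,J]^T$. By the Cauchy–Binet formula, its minor with rows $P$ and columns $P'$, where $|P|=|P'|=j$, is

$$\sum_{I\subseteq J,\ |I|=j}\det A[P,I]\,\det B[P',I]\,\prod_{e\in I}x_e .$$

Different sets $I$ give different monomials. Hence some minor of order $j$ is nonzero if and only if both determinants are nonzero for some $P$, $P'$, and $I$. This says that $J$ contains a common independent set of size $j$. ◀

For a $2k\times2k$ matrix $M$ and $F'\subseteq F$, we follow [4] in writing $M[F'^C,F'^C]$ for the result of deleting row $e$ and column $e$ for each $e\in F'$. The last $k$ rows and columns are never deleted.

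▶ **Theorem 3** (Fafianie, Hols, Kratsch, and Quyen [4, Theorem 6]). *Let $p\in\mathbb N$, and suppose that $A$ and $B$ are $r\times m$ matrices over a field $\mathbb F$ with $|\mathbb F|\ge N=2^p(r+k)2^k$. From $A$, $B$, and $F$ one can compute, in randomized polynomial time, a matrix $M\in\mathbb F^{2k\times2k}$ and a number $\alpha\in\mathbb N$ such that, with probability at least $1-2^{-p}$,*

$$\lambda(F')=\operatorname{rank}M[F'^C,F'^C]+\alpha-|F\setminus F'|\qquad\text{for all }F'\subseteq F\text{ simultaneously.}$$

**Proof.** If $r=k=0$ there is nothing to prove. Otherwise fix $\Omega\subseteq\mathbb F$ with $|\Omega|=N$. All random values below are drawn independently and uniformly from $\Omega$.

**Step 1: Only $k$ rows are uncertain.** Append zero rows to $A$ if it has fewer than $k$ rows, and bring it into row echelon form. Split each column $a_e$ into its first $k$ entries $u_e$ and the remaining entries $v_e$. Since $F$ indexes the first $k$ columns, we have $v_e=0$ for all $e\in F$.

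Draw $t_1,\dots,t_m$ at random. For $F'\subseteq F$ put

$$Y(F')=\sum_{e\in E\setminus F'}t_ea_eb_e^T=\begin{pmatrix}U(F')\\ C\end{pmatrix},\quad\text{where}\quad U(F')=\sum_{e\in E\setminus F'}t_eu_eb_e^T,\quad C=\sum_{e\in E\setminus F}t_ev_eb_e^T .$$

The block $U(F')$ has $k$ rows, and $C$ does not depend on $F'$. Since $\lambda(F')\le r$, Lemmas 1 and 2 show that for each $F'$, except with probability at most $r/N$,

$$\lambda(F')=\operatorname{rank}Y(F').\tag{1}$$

**Step 2: Take $k$ random vectors from the kernel of $C$.** Let $\alpha=\operatorname{rank}C$, and let $K$ be an $r\times(r-\alpha)$ matrix whose columns form a basis of $\ker C$. The kernel of $Y(F')$ consists of the vectors $Kz$ with $U(F')Kz=0$. Comparing dimensions gives $r-\operatorname{rank}Y(F')=(r-\alpha)-\operatorname{rank}(U(F')K)$, that is,

$$\operatorname{rank}Y(F')=\alpha+\operatorname{rank}(U(F')K).\tag{2}$$

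Now draw a random $(r-\alpha)\times k$ matrix $R$ and put $Q=KR$. Fix $t_1,\dots,t_m$ and $F'$, and let $\rho\le k$ be the rank of $U(F')K$. If the entries of $R$ are viewed as indeterminates, then $U(F')KR$ has rank at most $\rho$. Its rank is exactly $\rho$, since a suitable $0/1$ value of $R$ selects $\rho$ independent columns of $U(F')K$. By Lemma 1, except with probability at most $k/N$,

$$\operatorname{rank}(U(F')K)=\operatorname{rank}(U(F')Q).\tag{3}$$

**Step 3: Border.** Let $G$ be the $k\times k$ matrix with columns $t_1u_1,\dots,t_ku_k$. We output $\alpha$ and the $2k\times2k$ matrix

$$M=\begin{pmatrix}I_k& B[\cdot,F]^TQ\\ -G& U(F)\,Q\end{pmatrix}.$$

Of the matrices $U(F')$, only $U(F)$ has to be computed, so the construction takes polynomial time.

Let $F'\subseteq F$ and $S=F\setminus F'$. In $M[F'^C,F'^C]$, add $G[\cdot,S]$ times the upper block row to the lower block row. The lower left block becomes zero, and the lower right block becomes

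$$U(F)\,Q+\sum_{e\in S}t_eu_eb_e^TQ=U(F')\,Q .$$

The upper left block is an identity matrix of order $|S|$, and therefore

$$\operatorname{rank}(U(F')Q)=\operatorname{rank}M[F'^C,F'^C]-|F\setminus F'|.\tag{4}$$

Equations (1)–(4) together give the claimed formula, and (2) and (4) always hold. By the union bound, the probability that (1) or (3) fails for one of the $2^k$ sets $F'$ is at most $2^k(r+k)/N=2^{-p}$. ◀

The error is one-sided: if (1) or (3) fails, then its right-hand side is the smaller one, so the reported value never exceeds $\lambda(F')$. Also, the order $2k$ cannot be lowered while keeping the formula of Theorem 3. For $E=F$ and $A=B=I_k$, the choice $F'=F$ forces $\alpha=0$, and then $F'=\emptyset$ forces $\operatorname{rank}M=2k$.

## 4 Conclusion

We have reproved the preprocessing theorem of [4] for the intersection of two matroids represented over a common, sufficiently large field, with no loss in its parameters. The five-step transformation and its commutation argument are replaced by a restriction to $k$ random vectors from a single kernel.

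As in [4], the algorithm is randomized, and its output is a matrix rather than a smaller instance of the same problem. The argument does not address the weighted problem or matroids given by independence oracles, both of which are raised in [4]. It would be interesting to know whether an equally direct argument can handle weights.
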